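# Antichains and the Cost of Model Checking Standpoint LTL

Claude

*Autonomous unpublished manuscript*

## Abstract

Aghamov et al. showed that standpoint linear temporal logic (SLTL) can be model checked in single exponential time under their decremental, public-history and step semantics. We ask how far these bounds can be improved for fixed formulas. Under the decremental semantics, if states with equal successors are counted once, an agent contributes an exponential whose base is at most the number of antichains among its observation sets. For every nonempty family of observation sets that can occur, some formula makes this base optimal under the Strong Exponential Time Hypothesis (SETH). With $N$ agents, the worst case is the Dedekind number $M(N-1)$. If all states are counted, the SETH-optimal base is $\sqrt3$ for two agents, and $\sqrt2$ under the public-history semantics. The corresponding worst-case bounds on history automata hold unconditionally. Under the step semantics, model checking is PSPACE-complete for a fixed formula and a fixed main system, and Landau's function gives the SETH-optimal exponent.

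## 1 Introduction

Model checking linear temporal logic (LTL) is PSPACE-complete, but for a fixed formula it takes time linear in the system. Logics of knowledge and time usually lose this property, because they must track the states that an agent considers possible [4, 8]. A PSPACE bound for such a logic therefore says little about how its cost grows with the system.

Standpoint LTL [10, 7] adds formulas $\langle\!\langle a\rangle\!\rangle\varphi$, stating that agent $a$ can conceive of a future satisfying $\varphi$. Aghamov et al. [1] initiated the study of its model-checking problem. They give each agent $a$ a transition system over its own propositions $P_a$ and consider five semantics. In three of them, a nested modality never sees more of the history than an enclosing one:

– Under the *step semantics*, every modality sees only the length of the history.

– Under the *public-history semantics*, every modality sees the entire history.

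– Under the *decremental semantics*, a modality sees the propositions shared by its own agent and all enclosing agents.

For these three, the algorithm of [1, Lemma 5.3] runs in single exponential time. It builds *history automata*, using one powerset construction for each agent and each set of propositions through which the formula consults that agent. We call these sets *observation sets*.

**Main contributions.** Fix the propositions, the agents and the formula. Let $n$ be the total number of states of the agents' systems. Let $m\le n$ be their *reduced size*, in which states with equal successor sets count once. We prove the following.

– In terms of reduced size, the base contributed by an agent is at most the number of antichains of its nonempty observation sets (Theorem 4.2).

– For every nonempty family of such sets that the decremental semantics can produce, some formula makes this base optimal under SETH (Theorem 5.3). If the family contains the agent's full set of propositions, the base is unconditionally optimal for history automata (Theorem 5.2).

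– Under the step semantics, checking $\Diamond(p\wedge\neg\langle\!\langle a\rangle\!\rangle p)$ on a fixed main system is PSPACE-complete. With a second proposition, SETH excludes time $g(n)^{1-\varepsilon}$, where $g$ is Landau's function (Theorem 5.5).

The table gives the resulting worst-case running times. Its last two columns are upper bounds together with lower bounds under SETH. We suppress polynomial factors and factors $1+o(1)$ in exponents.

| Semantics | Upper bound in [1] | In terms of $m$ | In terms of $n$ |
|---|---|---|---|
| decremental, $N$ agents | $2^{2^{N-1}n}$ | $M(N-1)^m$ | between $M(N-1)^{n/2}$ and $M(N-1)^n$ |
| decremental, two agents | $4^n$ | $3^m$ | $3^{n/2}$ |
| public history | $2^n$ | $2^m$ | $2^{n/2}$ |
| step | $2^n$ | $g(m)$ | $g(n)$ |

For five agents, for example, the base drops from $65536$ to $168$. We do not close the gap in the upper right entry for $N\ge3$.

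Our upper bounds adapt two ideas from automata theory. The antichain count can be read as the determinization of an automaton with values in a distributive lattice [14]. The halving of the exponent for a single observation set is the argument of Martynova and Okhotin [17] for automata that remember their last letter. The lower bound must realize all lattice values within one transition system, using only the differences between what nested agents observe. Lower bounds for ordinary automata problems under the Exponential Time Hypothesis (ETH) appear in [9].

The step semantics is close to the clock semantics of knowledge, for which Engelhardt, Gammie and van der Meyden [8] give fixed formulas that are hard for each level of the polynomial hierarchy. Our reductions encode assignments by residues, as in [18]. Following Göller and Lohrey [11], we combine this encoding with the serializability of PSPACE [5]. In addition, we have to recover the residues from their superposition with a fixed system, and store the program in a negligible number of states. Czerwiński et al. [6] prove an ETH lower bound for testing whether the characteristic word of a unary NFA lies in a fixed $\omega$-regular language. To our knowledge, its exponent falls short of $\sqrt{n\log n}$ by a polylogarithmic factor. Theorem 5.5 reaches this exponent.

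Proofs not given in the main text are in the appendix.

## 2 Preliminaries

**Strings.** Positions start at $0$. A *history* over a set $P$ of propositions is a word $h\in(2^P)^+$, with last letter $\mathit{last}(h)$. Two words *agree on* $O\subseteq P$ if they are equal after intersecting every letter with $O$. In particular, they have the same length.

**Transition systems.** A system $\mathcal T=(S,\to,\mathit{init},R,L)$ has finitely many states, a total transition relation, an initial state and a labeling $L:S\to2^R$. The *trace* of a path is its sequence of labels. Let $R\subseteq P$. Then $\mathit{Traces}^P(\mathcal T,s)$ consists of the words in $(2^P)^\omega$ that agree on $R$ with the trace of a path from $s$. The set $\mathit{Reach}(\mathcal T,h)$ consists of the endpoints of initial paths whose traces agree with $h$ on $R$.

The *reduced size* of $\mathcal T$ is the number of distinct successor sets of its states. Up to an initial state, it is the number of states left after moving labels onto incoming transitions and merging states with equal successors.

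**Antichains.** For a family $\Pi$ of sets, ordered by inclusion, $\alpha(\Pi)$ is the number of antichains, including the empty one. It equals the number of *down-sets*, that is, downward closed subfamilies of $\Pi$. The Dedekind number $M(k)$ is $\alpha(2^{\{1,\dots,k\}})$. For $k=0,\dots,4$ its values are $2,3,6,20,168$.

**Landau's function.** The largest order $g(k)$ of a permutation of $k$ elements satisfies $\ln g(k)\sim\sqrt{k\ln k}$ [15]. The powers of a Boolean $k\times k$ matrix have preperiod $O(k^2)$ and period at most $g(k)$ [16]. Hence they take $O(g(k))$ values.

**Hypotheses.** Let $\nu$ denote the number of variables. ETH states that 3-SAT has no $2^{o(\nu)}$ algorithm. SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT has no $O(2^{(1-\varepsilon)\nu})$ algorithm [12]. By the sparsification lemma [13], for fixed $k$ and $\delta>0$, a $k$-CNF can be turned in time $2^{\delta\nu}\nu^{O(1)}$ into a disjunction of at most $2^{\delta\nu}$ many $k$-CNFs with $O(\nu)$ clauses each.

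## 3 SLTL and its observation sets

### 3.1 Syntax and semantics

We follow [1]. A *signature* consists of a finite set $P$, a finite set $\mathit{Ag}$ of agents, and sets $P_a\subseteq P$ for $a\in\mathit{Ag}$. Formulas are built from propositions using Boolean connectives, $\bigcirc$, $\mathrm U$ and the modalities $\langle\!\langle a\rangle\!\rangle$. The operators $\Diamond$ and $\Box$ are derived, and $\oplus$ is exclusive or.

A *structure* $\mathfrak T=(\mathcal T_0,(\mathcal T_a)_{a\in\mathit{Ag}})$ consists of a main system over $P$ and a system over $P_a$ for each agent. Its encoding length is $\|\mathfrak T\|$. We write $n_a$ and $m_a$ for the number of states and the reduced size of $\mathcal T_a$, and put $n=\sum_a n_a$ and $m=\sum_a m_a$.

Each occurrence $\chi=\langle\!\langle b\rangle\!\rangle\psi$ in a formula has an *observation set* $O_\chi$. It is $\varnothing$ under the step semantics and $P$ under the public-history semantics. Under the decremental semantics, it is the intersection of $P_b$ with all $P_a$ such that $\chi$ lies in the scope of $\langle\!\langle a\rangle\!\rangle$.

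Formulas are evaluated on pairs $(f,h)$, where $f\in(2^P)^\omega$ and $f[0]=\mathit{last}(h)$. The LTL operators have their usual meaning, and advancing $j$ steps leads to $(f[j\ldots],h\,f[1\ldots j])$. We have $(f,h)\models\chi$ iff there are a pair $(f',h')$ and a state $t$ such that

$$h'\text{ agrees with }h\text{ on }O_\chi,\quad t\in\mathit{Reach}(\mathcal T_b,h'),\quad f'\in\mathit{Traces}^P(\mathcal T_b,t),\quad (f',h')\models\psi .$$

This depends only on the projection of $h$ to $O_\chi$, so we say that $\chi$ *holds at* $h$. A *history-DFA* for $\chi$ accepts exactly these histories. (The definition in [1] also requires the automaton to ignore propositions outside $O_\chi$, which the minimal DFA does.) Finally, $\mathfrak T\models\phi$ iff $(f,f[0])\models\phi$ for every trace $f$ of an infinite initial path of $\mathcal T_0$.

Throughout, the signature and the formula are fixed, and hidden constants may depend on them.

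### 3.2 Observation families

**Definition 3.1.** The *observation family* of agent $b$ in $\phi$ is

$$\Pi_b(\phi)=\{O_\chi\cap P_b:\ \chi=\langle\!\langle b\rangle\!\rangle\psi\text{ occurs in }\phi\}\setminus\{\varnothing\}.$$

We put $\alpha_b=\alpha(\Pi_b(\phi))$. A family is *available* to $b$ if it is nonempty and consists of nonempty sets of the form $P_b\cap\bigcap_{a\in A}P_a$ with $A\subseteq\mathit{Ag}\setminus\{b\}$.

Every nonempty observation family is available. Under the step semantics $\alpha_b=1$, and under the public-history semantics $\alpha_b\le2$.

**Example 3.2.** Let $P_b=\{p\}\cup\{p_a:a\ne b\}$, and let $P_a=P_b\setminus\{p_a\}$ for $a\neq b$. Under the decremental semantics, placing $\langle\!\langle b\rangle\!\rangle$ below the agents of $A$ hides exactly the $p_a$ with $a\in A$. With $N$ agents, the largest family available to $b$ is thus a Boolean lattice with $M(N-1)$ antichains.

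## 4 Model checking with profiles

For $O\subseteq P_b$, let $X_{b,O}(h)$ be the set of endpoints of initial paths of $\mathcal T_b$ whose traces agree with $h$ on $O$. Then

$$X_{b,O}(hH)=\{s':\ s\to s'\text{ for some }s\in X_{b,O}(h),\ L_b(s')\cap O=H\cap O\}.\tag{1}$$

The *profile* of $h$ consists of $\mathit{last}(h)$ and the sets $X_{b,O_\chi\cap P_b}(h)$ for all occurrences $\chi=\langle\!\langle b\rangle\!\rangle\psi$ in $\phi$. By (1), the profiles of histories are the states of a deterministic automaton. This is essentially the product automaton of [1], and the cost of model checking is linear in its size.

**Lemma 4.1.** *Under the three semantics, the truth of a standpoint subformula at $h$ depends only on the profile of $h$. If the histories have $Q$ distinct profiles, then $\mathfrak T\models\phi$ is decidable in time $Q\cdot\|\mathfrak T\|^{O(1)}$.*

The components of a profile are not independent: $O\subseteq U$ implies $X_{b,U}(h)\subseteq X_{b,O}(h)$. This gives the main upper bound.

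**Theorem 4.2.** *Under the three semantics, for a fixed signature and formula, there are*

$$O\Big(g(m)\prod_{b}\alpha_b^{m_b}\Big)$$

*profiles. This bounds the sizes of the minimal history-DFAs and, up to a polynomial factor, the model-checking time.*

*Proof.* Group the states of $\mathcal T_b$ into $m_b$ classes according to their successor sets. By (1), $X_{b,O}(hH)$ is determined by $H$ and the classes that meet $X_{b,O}(h)$.

For each class, the sets $O\in\Pi_b(\phi)$ for which the class meets $X_{b,O}(h)$ form a down-set. This leaves at most $\alpha_b^{m_b}$ possibilities for agent $b$.

The classes meeting the sets $X_{b,\varnothing}(h)$, taken over all agents, evolve by a single Boolean $m\times m$ matrix. They contribute a factor $O(g(m))$. The last letter and the histories of length one affect only the constant. ∎

A state carries only one label, so it cannot match two different observations. For some families, this lets us halve the exponent in terms of the number of states.

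**Lemma 4.3.** *If every $\Pi_b(\phi)$ is an antichain or has at most two members, there are at most $2^{o(n)}\prod_b\alpha_b^{n_b/2}$ profiles.*

The hypothesis always holds under the public-history semantics. It also holds under the decremental semantics with at most two agents.

## 5 Lower bounds

### A standpoint that stores down-sets

We first work under the decremental semantics. Fix an agent $b$ and a family $\Pi$ available to $b$. Let $D_1,\dots,D_\alpha$ be its down-sets, where $\alpha=\alpha(\Pi)\ge2$. Write $\mathbf 0$ for the letter $\varnothing$ and $\mathbf 1$ for the letter $P_b$.

For $a\ne b$, let $\mathcal T_a$ be the complete graph with loops on $2^{P_a}$. Each state is its own label, and $\varnothing$ is initial. For $k>\alpha+3$, the system $\mathcal T_b$ has four parts.

– **Hub.** The initial state $u$ has label $\mathbf 0$ and a loop. For each $j\in\{1,\dots,\alpha\}$, a cycle leads from $u$ back to $u$ through $j+2$ new states labeled $\mathbf 1$.

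– **Ring.** There are columns $0,\dots,k-1$. Column $0$ consists of one state $v$, labeled $\mathbf 0$. Every other column has two states, labeled $\mathbf 0$ and $\mathbf 1$. Each state has transitions to all states of the next column, modulo $k$.

– **Writing paths.** For each $j$ and each $U\in D_j$, a path leads from $u$ to $v$ through $j+2$ new states labeled $\mathbf 1,U,\mathbf 1,\dots,\mathbf 1$.

– **Exit.** There are transitions $v\to e\to e'\to e'$, where $e$ has label $\mathbf 0$ and $e'$ has label $\mathbf 1$.

Thus $m_b=k+O(1)$ and $n_b=2k+O(1)$.

In describing histories we refer to their projections to $P_b$. A history is *well-formed* if it is a word over $\{\mathbf 0,\mathbf 1\}$ that begins and ends with $\mathbf 0$, and all its maximal runs of $\mathbf 1$s have lengths in $\{3,\dots,\alpha+2\}$. It *writes $D_j$ at time $t$* if the factor $\mathbf 0\mathbf 1^{j+2}\mathbf 0$ ends at position $t$.

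**Lemma 5.1.** *Let $h=h[0\ldots t]$ be well-formed and $O\in\Pi$. Then $v\in X_{b,O}(h)$ iff there is a time $t'\le t$ with $t'\equiv t\pmod k$ such that $h$ writes a down-set containing $O$ at time $t'$, and $h$ has letter $\mathbf 0$ at the times $t',t'+k,\dots,t$.*

*Proof.* Since $O\neq\varnothing$, the letters $\mathbf 0$ and $\mathbf 1$ differ on $O$. An initial path to $v$ stays in the hub, takes one writing path, and then goes around the ring some number of times. The hub can follow $h$ and be in $u$ at any position with letter $\mathbf 0$. The ring can follow every letter except a $\mathbf 1$ in column $0$.

Consider the writing path for $j$ and $U$, including its endpoints. It agrees on $O$ with a factor of $h$ iff the factor is $\mathbf 0\mathbf 1x\mathbf 1^j\mathbf 0$ with $x\cap O=U\cap O$. Runs of $\mathbf 1$s have length at least three, so $x=\mathbf 1$. The condition therefore says that $h$ writes $D_j$ and that $O\subseteq U$. Since $D_j$ is a down-set, such a $U\in D_j$ exists iff $O\in D_j$. ∎

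**Writing.** Call the numbers $\alpha+3,\dots,k-1$ *cells*. For a cell $i$, let $w(i,D_j)$ be the word of length $k$ with $\mathbf 1$ at positions $i-j-2,\dots,i-1$ and $\mathbf 0$ elsewhere. For an assignment $\mathbf D$ of down-sets to the cells, put

$$w_{\mathbf D}=w(k-1,\mathbf D(k-1))\;w(k-2,\mathbf D(k-2))\cdots w(\alpha+3,\mathbf D(\alpha+3)).$$

This history is well-formed. After cell $i$ has been written, $\mathbf 1$s occur only at positions whose residue modulo $k$ is less than $i$. So if $h$ extends $w_{\mathbf D}$ by $\mathbf 0$s and ends at a position congruent to $i$, Lemma 5.1 gives

$$\{O\in\Pi:v\in X_{b,O}(h)\}=\mathbf D(i).\tag{2}$$

**Reading.** Choose $p\in P_b$ and let $\psi=\bigcirc(\neg p\wedge\bigcirc\Box p)$. Every cycle other than the loop at $e'$ passes through $u$ or $v$. Hence a path satisfying $\psi$ ends in $e'$, and its last state without $p$ is $e$. This must be its second state. So $v$ is the only state from which $\psi$ can be satisfied.

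Write $O\in\Pi$ as $P_b\cap P_{a_1}\cap\dots\cap P_{a_l}$ with $l\ge 0$ and all $a_i\ne b$. Define

$$\rho_O=\langle\!\langle a_1\rangle\!\rangle\cdots\langle\!\langle a_l\rangle\!\rangle\langle\!\langle b\rangle\!\rangle\psi .$$

The innermost modality has observation set $O$, and all outer modalities preserve the projection to $O$. If $h[0]=\varnothing$, each outer modality can choose $h$ itself, because the $\mathcal T_{a_i}$ are complete. For such histories,

$$\rho_O\text{ holds at }h\iff v\in X_{b,O}(h).\tag{3}$$

The same argument proves (3) when $\rho_O$ occurs below one further $\langle\!\langle b\rangle\!\rangle$.

### Sizes of history-DFAs and time bounds

**Theorem 5.2.** *Let $\Pi$ be available to $b$, with $P_b\in\Pi$. Under the decremental semantics, there is a standpoint formula $\chi$ with $\Pi_b(\chi)=\Pi$ whose history-DFAs over the systems above need $\Omega(\alpha(\Pi)^{m_b})=\Omega(\alpha(\Pi)^{n_b/2})$ states.*

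*Proof.* Take $\chi=\langle\!\langle b\rangle\!\rangle\bigoplus_{O\in\Pi}\rho_O$. Let $h$ be a well-formed history with letters contained in $P_b$. Then $u\in\mathit{Reach}(\mathcal T_b,h)$, and the inner formulas depend only on the projection to $P_b$. By (3), $\chi$ holds at $h$ iff $v\in X_{b,O}(h)$ for an odd number of $O\in\Pi$.

We show that the $\alpha^{k-\alpha-3}$ words $w_{\mathbf D}$ lead to distinct states. Suppose two assignments give cell $i$ different down-sets $D$ and $D'$. Choose $O$ maximal in their symmetric difference, say $O\in D\setminus D'$. A proper superset of $O$ in $D\cup D'$ could not belong to $D'$, so it would contradict maximality. Hence $E=(D\cup D')\setminus\{O\}$ is a down-set.

Append $w(i,E)[0\ldots i]$ to both words. By Lemma 5.1, the families $\{U\in\Pi:v\in X_{b,U}\}$ become $D\cup E=E\cup\{O\}$ and $D'\cup E=E$. Their sizes differ by one, so $\chi$ holds at exactly one of the two histories. ∎

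The same memory can hold a truth assignment. This yields a conditional bound for all algorithms, whether or not they build automata.

**Theorem 5.3.** *Let $\Pi$ be available to $b$, and add $|\Pi|+1$ propositions that belong to no $P_a$. There is a formula $\phi$ with $\Pi_b(\phi)=\Pi$ for which the following holds under the decremental semantics. Assuming SETH, for no $\beta$ with $1<\beta<\alpha(\Pi)$ can $\mathfrak T\models\phi$ be decided in time $\beta^{m_b}\|\mathfrak T\|^{O(1)}$ or $\beta^{n_b/2}\|\mathfrak T\|^{O(1)}$. This holds even when the systems of all other agents are fixed.*

*Proof.* Call the new propositions $y$ and $y_O$, for $O\in\Pi$, and let

$$\phi=\Diamond\Big(y\wedge\bigvee_{O\in\Pi}(y_O\oplus\rho_O)\Big).$$

We say that the letter $\{y\}\cup\{y_O:O\in E\}$ *claims* the down-set $E$. Its projection to $P_b$ is $\mathbf 0$.

Since $\beta<\alpha$, we can choose a constant $d$ such that $r=\lfloor d\log_2\alpha\rfloor$ satisfies $\beta^{d/r}<2$. Fix an injective encoding of $\{0,1\}^r$ by $d$-tuples of down-sets.

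Let $F$ be a CNF with $\nu$ variables and no empty clause. Split the variables into $\lceil\nu/r\rceil$ groups of size $r$, padding the last one, and give each group $d$ consecutive cells. Use the agents' systems above with $k=\alpha+3+d\lceil\nu/r\rceil$. The main system $\mathcal T_0$ works in three phases.

1. It emits $w_{\mathbf D}$, where $\mathbf D$ encodes a truth assignment chosen nondeterministically, one group at a time.
2. For each clause, it chooses a literal and a value of that literal's group that makes the literal true. It then emits $k$ letters. At the $d$ positions of the group, these claim the down-sets encoding the chosen value. All other letters are empty.
3. It emits $\varnothing$ forever.

The system remembers only its position and its current choice, so it has polynomial size. By (2) and (3), a trace violates $\phi$ iff all its claims agree with $\mathbf D$. Such a trace exists iff $F$ is satisfiable.

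Both $m_b$ and $n_b/2$ equal $d\nu/r+O(1)$. Either running time would therefore decide satisfiability in time $(\beta^{d/r})^\nu|F|^{O(1)}$, contradicting SETH. ∎

For $\Pi=\{P_b\}$, equivalence (3) also holds under the public-history semantics. Both theorems then carry over with the same proofs.

Define the *optimal base in $m$* as the infimum of all $\beta$ such that every fixed formula over every signature under consideration can be checked in time $\beta^m\|\mathfrak T\|^{O(1)}$. Define the optimal base in $n$ likewise.

**Corollary 5.4.** *Assume SETH.*

1. *For the decremental semantics with $N$ agents, the optimal base in $m$ is $M(N-1)$.*
2. *The optimal base in $n$ lies between $\sqrt{M(N-1)}$ and $M(N-1)$. It equals $\sqrt2$ for $N=1$ and $\sqrt3$ for $N=2$.*
3. *For the public-history semantics, the optimal bases are $2$ in $m$ and $\sqrt2$ in $n$.*

*The corresponding statements about minimal history-DFAs hold without SETH.*

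*Proof.* For each $O\in\Pi_b(\phi)$, choose $A_O\subseteq\mathit{Ag}\setminus\{b\}$ with $O=P_b\cap\bigcap_{a\in A_O}P_a$. The map $O\mapsto A_O$ is injective and preserves incomparability. Hence $\alpha_b\le M(N-1)$, and Example 3.2 attains equality with a family containing $P_b$. The upper bounds now follow from Theorem 4.2 and Lemma 4.3. The lower bounds follow from Theorems 5.2 and 5.3. ∎

The remaining two semantics of [1] agree with the decremental one on formulas that do not nest different agents [1, Lemma 3.7]. For these formulas $\Pi_b(\phi)\subseteq\{P_b\}$, so the time bounds in part 3 apply to them as well.

### The step semantics

Under the step semantics all $\alpha_b$ equal $1$, and Theorem 4.2 gives time $g(m)\|\mathfrak T\|^{O(1)}$. The remaining factor is needed even for a very simple property. Let $\mathit{Ag}=\{a\}$ and $P_a=P$, and put

$$\sigma_P=\Diamond\bigvee_{p\in P}\big(p\wedge\neg\langle\!\langle a\rangle\!\rangle p\big).$$

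The formula says that some proposition eventually holds at a time when the agent considers it impossible.

**Theorem 5.5.** *For $|P|\in\{1,2\}$ there is a fixed main system $\mathcal T_0$ such that deciding $(\mathcal T_0,\mathcal T_a)\models\sigma_P$ under the step semantics, given $\mathcal T_a$ with $n$ states, has the following properties.*

1. *It is PSPACE-complete.*
2. *Assuming ETH, it cannot be done in time $2^{o(\sqrt{n\log n})}$.*
3. *Assuming SETH, if $|P|=2$ it cannot be done in time $g(n)^{1-\varepsilon}n^{O(1)}$ for any $\varepsilon>0$.*

For $|P|=1$, we may read $\mathcal T_a$ as a unary NFA whose accepting states are those labeled $p$. Its characteristic word marks the lengths of the accepted words. The formula fails iff this word contains some trace of $\mathcal T_0$ position by position, which is a fixed $\omega$-regular condition. The lower bounds in parts 1 and 2 therefore apply to the membership problem studied in [6].

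## 6 Conclusion

Under the decremental semantics, the repeated powerset constructions of [1] are redundant because a finer observation can only remove possible states. In terms of reduced size, exploiting this redundancy gives the best possible worst-case base, unconditionally for history automata and under SETH for running time. Under the step semantics the cost is subexponential, but it is not polynomial for every fixed formula unless P = PSPACE.

We leave open whether Lemma 4.3 holds for all observation families. If it does, the SETH-optimal base in the number of states is $\sqrt{M(N-1)}$ for every $N$.

# Appendix

## A Proofs for Section 4

*Proof of Lemma 4.1.* Construct the automaton of reachable profiles by graph search, using (1). We mark its states with the truth values of standpoint subformulas, from the inside out.

Let $\chi=\langle\!\langle b\rangle\!\rangle\psi$, and suppose that the maximal standpoint subformulas $\chi_i$ of $\psi$ have been treated. Let $\psi'$ be the LTL formula obtained by regarding the $\chi_i$ as propositions. Given $h$ and an infinite word $f'$, annotate position $j$ of $f'$ with the marks of the profile of $h\,f'[1\ldots j]$. We claim that $\chi$ holds at $h$ iff there are

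$$t\in X_{b,O_\chi\cap P_b}(h)\quad\text{and}\quad f'\in\mathit{Traces}^P(\mathcal T_b,t)$$

such that $f'[0]$ agrees with $\mathit{last}(h)$ on $O_\chi$ and the annotated word satisfies $\psi'$.

In all three semantics, $O_{\chi_i}\subseteq O_\chi$. So if $h'$ agrees with $h$ on $O_\chi$, each $\chi_i$ has the same value at $h'f'[1\ldots j]$ as at $h\,f'[1\ldots j]$. This proves the forward implication.

Conversely, take a path witnessing $t\in X_{b,O_\chi\cap P_b}(h)$. Let $h'$ follow its trace on $P_b$ and follow $h$ elsewhere, and replace the last letter by $f'[0]$. Then $h'$ agrees with $h$ on $O_\chi$, and $t\in\mathit{Reach}(\mathcal T_b,h')$. The same observation gives $(f',h')\models\psi$.

The condition in the claim depends only on the profile of $h$. It is a nonemptiness question in the product of the profile automaton, $\mathcal T_b$ and a fixed Büchi automaton for $\psi'$. One linear-time analysis of this product answers it for all starting states. Finally, the product with $\mathcal T_0$ and an automaton for $\neg\phi$ decides whether a violating trace exists. ∎

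*Proof of Lemma 4.3.* The sets $X_{b,\varnothing}$ contribute a factor $O(g(n))=2^{o(n)}$. It remains to treat one agent $b$, which we omit from the notation $X_{b,O}$.

For $O\in\Pi_b(\phi)$, let $t_O$ be the last position $t\geq1$ at which $h[t]\cap O\ne h[t-1]\cap O$. All updates of $X_O$ at positions $t_O$ and later use the same Boolean matrix. Hence $X_O(h)$ is determined by one of its $O(g(n))$ powers together with either one of

$$X_O(h[0\ldots t_O-1])\quad\text{and}\quad X_O(h[0\ldots t_O]).$$

If $t_O$ does not exist, there are only $O(g(n))$ possibilities for $X_O(h)$. We fix the letters at all positions $t_O-1$ and $t_O$, at constant cost, and omit factors $g(n)^{O(1)}$ below.

Let $B$ and $A$ be the sets of states whose labels agree on $O$ with $h[t_O-1]$ and $h[t_O]$, respectively. They are disjoint and contain the two displayed sets. So $X_O(h)$ takes at most $2^{\min(|A|,|B|)}\le2^{n_b/2}$ values. This settles the case of an antichain, where $\alpha_b=2^{|\Pi_b(\phi)|}$.

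Now let $\Pi_b(\phi)=\{O,U\}$ with $O\subsetneq U$, so that $\alpha_b=3$. If $t_O$ does not exist, there are at most $2^{n_b/2}$ pairs $(X_O,X_U)$. Otherwise $t_U\ge t_O$, and there are two cases.

– If $t_U=t_O$, record both sets at the time corresponding to the smaller of $A$ and $B$. Since $X_U\subseteq X_O$, there are at most $3^{n_b/2}$ pairs.

– If $t_U>t_O$, the two disjoint sets of states associated with $U$ both lie in $A$. As $|A|+|B|\le n_b$, the number of pairs is at most
$$2^{\min(|A|,|B|)+|A|/2}\le2^{3n_b/4}\le3^{n_b/2}.\qquad∎$$

## B Proof of Theorem 5.5

We use two results about Boolean circuits of fan-in two.

– **Arithmetic [3].** Comparison, multiplication and division with remainder of $l$-bit integers, and addition of $l$ such integers, have circuits of depth $O(\log l)$ that can be constructed in time $l^{O(1)}$.

– **Barrington's theorem [2].** A circuit of depth $D$ can be converted in time $2^{O(D)}$ into a sequence of at most $4^D$ instructions, each selecting an element of $S_5$ according to one input bit. The product is a prescribed 5-cycle if the circuit accepts, and the identity otherwise. Moreover, every 5-cycle is a commutator of two 5-cycles.

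Permutations are composed from left to right.

### B.1 Residue programs

**Definition B.1.** A *residue program* consists of primes $q_1<\dots<q_s$ and instructions $I_0,\dots,I_{J-1}$. It has a register with values in $W=\{1,\dots,5\}^2$, initially $(1,1)$. An instruction is a tuple $(i,e,f_0,f_1)$, where $1\le i\le s$, $0\le e\le\log_2q_i$, and $f_0,f_1$ are partial maps on $W$.

In each round $z=0,1,2,\dots$, the instructions are executed in order. The instruction $(i,e,f_0,f_1)$ applies $f_x$ to the register, where $x$ is bit $e$ of $z\bmod q_i$. The register is kept between rounds. The program is *perpetual* if every application is defined.

**Lemma B.2.** *There are a constant $c$ and, for $|P|\in\{1,2\}$, a fixed system $\mathcal T_0$ with the following property. Let $\lambda=c$ if $|P|=1$, and $\lambda=1$ if $|P|=2$. From a residue program with $q_1>\max(s,c)$ one can construct, in time polynomial in $J+q_s$, a system $\mathcal T_a$ with*

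$$\lambda\sum_iq_i+(J+q_s)^{1+o(1)}$$

*states such that the program is perpetual iff $(\mathcal T_0,\mathcal T_a)\not\models\sigma_P$ under the step semantics.*

*Proof.* Write $P=\{p,p'\}$, with $p=p'$ if $|P|=1$. Say that $\mathcal T_a$ *shows* a proposition at time $t$ if it labels some state reachable in exactly $t$ steps. Call an infinite initial path of $\mathcal T_0$ *safe* if every proposition it emits is shown at the same time. Then $\sigma_P$ fails iff a safe path exists.

**The schedule.** The *commands* are $\mathsf{probe}$, $\mathsf{close}$, and $\mathsf{offer}(f)$ for each partial map $f$ on $W$. A *symbol* is a command or an element of $S_5$. Number the symbols $1,\dots,c-1$. This defines $c$, and $c>11$.

Let $K=K_1$ be the least power of $2$ greater than $J+q_s$. Let $K_2,\dots,K_5$ be the least powers of $3,5,7,11$ that are at least $K$. Put $Z=K_1\cdots K_5\ge K^5$. Each round is divided into blocks $u=0,\dots,Z-1$.

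Let $j<J$, $r<K$ and $d<K^2$ be nonnegative integers, and let $I_j=(i,e,f_0,f_1)$. The block

$$u=jK^4+rK^3+dK+j$$

carries the command

– $\mathsf{offer}(f_x)$ if $r<q_i$ and $d=0$, where $x$ is bit $e$ of $r$;

– $\mathsf{probe}$ if $r<q_i$, $1\le d\le sq_i$, and $q_i$ divides $rZ+u+1$;

– $\mathsf{close}$ if $r=q_i$ and $d=0$.

No other block carries a command. Note that $sq_i<K^2$. Thus, for each instruction in turn, the schedule lists one offer per residue $r$, each followed by its probes, and then closes.

**Encoding the schedule.** In the displayed block, $j=u\bmod K_1$. Take as input the five residues $u\bmod K_l$ and the description of instruction number $u\bmod K_1$, including its prime. Use a dummy description if there is no such instruction.

From this input we can recover $u$ by the Chinese remainder theorem and decide whether it carries a given command. This takes a constant number of arithmetic operations and bit selections on $O(\log K)$-bit integers, and hence depth $O(\log\log K)$. Barrington's theorem gives a sequence of $(\log K)^{O(1)}$ instructions for each command.

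Concatenate these sequences, following each by the symbol of its command and placing $\mathsf{probe}$ last. Pad at the front with identities until the length $B$ is a power of $2$. Each block $u$ now determines a word of $B=(\log K)^{O(1)}$ symbols.

A fixed *decoder* multiplies the permutations that it reads. At a command symbol, it executes the command if the product is not the identity, and in either case resets the product. It thus executes exactly the scheduled commands.

Each of the $B$ positions depends on at most one input bit, and hence on a single residue $u\bmod K_l$. Assign the position to this $l$, and assign constant positions to $l=1$.

**The system $\mathcal T_a$.** Concatenate the words of all blocks of all rounds. The symbol at position $\tau\ge0$ of this sequence occupies the times $c\tau+1,\dots,c\tau+c$. The initial state has an empty label and one transition into each of $s+5$ disjoint cycles.

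– For $l=1,\dots,5$, a cycle of length $cBK_l$ shows $p'$ at time $c\tau+\gamma$ exactly when $\tau\bmod B$ is assigned to $l$ and the symbol at $\tau$ has number $\gamma$. This pattern has the required period because $K_l$ divides $Z$.

– For $i=1,\dots,s$, a cycle of length $\lambda q_i$ shows $p$ exactly at the positive multiples of $\lambda q_i$.

The number of states is as claimed. If $p=p'$, the two kinds of cycles do not interfere: the second kind shows $p$ only at multiples of $c$, and the first kind never does.

**The system $\mathcal T_0$.** Its initial label is empty. For each $\tau$, it guesses a symbol number $\gamma$ and emits $p'$ at time $c\tau+\gamma$. On a safe path all guesses are correct. It runs the decoder on the guessed symbols, and keeps the register and a mode, initially *waiting*. Commands act as follows.

– On $\mathsf{offer}(f)$ in mode *waiting*, it may ignore the offer. If $f$ is defined on the register, it may instead accept, apply $f$ and enter mode *testing*.

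– On an offer in mode *testing*, it enters mode *done*.

– On $\mathsf{probe}$ in mode *testing*, it emits $p$ at time $c\tau+c$.

– On $\mathsf{close}$ in mode *waiting*, it enters a sink that emits $p'$ forever, which is not safe. In the other modes it returns to *waiting*.

Commands have no other effect, and nothing else is emitted. This system does not depend on the program.

**Correctness.** A safe path accepts exactly one offer for each instruction and round. A probe in block $u$ of round $z$ occurs at time $cB(zZ+u+1)$. None of the primes $q_1,\dots,q_s$ divides $cBZ$. So $p$ is shown at that time iff one of these primes divides $zZ+u+1$.

Consider the offer for residue $r$ of an instruction with prime $q_i$. Since $q_i\nmid K$, it has exactly $s$ probes. Their numbers $zZ+u+1$ form an arithmetic progression with difference $q_iK$, and all are congruent to $(z-r)Z$ modulo $q_i$.

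If $r=z\bmod q_i$, then $p$ is shown at all $s$ probes. Otherwise $q_i$ divides none of the $s$ numbers. Each of the other $s-1$ primes exceeds $s$ and does not divide $q_iK$, so it divides at most one of them. At some probe, $p$ is therefore not shown.

Thus a path is safe exactly when it guesses the symbols correctly and always accepts the offer for $r=z\bmod q_i$. Such a path exists iff the program is perpetual. ∎

### B.2 PSPACE-completeness

Membership is [1, Theorem 5.6]. For hardness, take a formula $\Phi=\exists x_1\forall x_2\cdots\forall x_\nu\,F$, with $\nu$ even and $F$ in CNF. Its value is that of the complete binary tree of NAND gates whose leaves are the values of $F$. We first recall the serialization of this tree [2, 5].

For each 5-cycle $\gamma$, fix 5-cycles $\xi,\eta$ with $\xi\eta\xi^{-1}\eta^{-1}=\gamma^{-1}$. Define a word $\omega(v,\gamma)$ over $S_5$ for each node $v$. At a true leaf it is the single letter $\gamma$, and at a false leaf it is the identity. At an inner node, take

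$$\omega(v0,\xi)\;\omega(v1,\eta)\;\omega(v0,\xi^{-1})\;\omega(v1,\eta^{-1})$$

and multiply the last letter by $\gamma$ on the right. By induction, the product of $\omega(v,\gamma)$ is $\gamma$ if $v$ is true, and the identity otherwise.

Fix $\gamma$, and let $\omega$ be the word of the root. It has length $4^\nu$. The parities of the base-4 digits of an index identify the corresponding leaf. A fixed finite automaton reading these digits finds the leaf's 5-cycle and the accumulated right factor. So $\omega[z]$ can be computed from $z$ in depth $O(\log|\Phi|)$.

Take the first $\nu$ primes above $\max(\nu,c)$. They have polynomial magnitude, and their product exceeds $4^\nu$. Let $\bar z$ be $z$ modulo this product. In round $z$ we want to apply the following partial map to the first component of the register:

– the permutation $\omega[\bar z]$, if $\bar z<4^\nu$;

– the map sending $\gamma(1)$ to $1$ and undefined elsewhere, if $\bar z=4^\nu$;

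– the identity, otherwise.

Starting from $1$, all these applications are defined iff $\Phi$ is true.

By the Chinese remainder theorem and the arithmetic circuits, the map of round $z$ can be computed from the bits of the residues of $z$ in depth $O(\log|\Phi|)$. For each partial map $f$ on $\{1,\dots,5\}$ in turn, run Barrington's instructions for the test "the map of this round is $f$" on the second component. Follow them by an instruction that ignores its input bit, fixes each $(x,1)$, and sends $(x,x')$ with $x'\ne1$ to $(f(x),1)$ if $f(x)$ is defined.

This residue program is constructed in polynomial time and is perpetual iff $\Phi$ is true. Since PSPACE is closed under complement, Lemma B.2 proves part 1.

### B.3 Time bounds

By sparsification, it suffices to consider a $k$-CNF $F$ with $\nu$ variables and $O(\nu)$ clauses. Take all primes in $(2x/\ln x,\,x]$, where $x$ is the least integer such that $\sum_i\lfloor\log_2q_i\rfloor\ge\nu$. The prime number theorem gives

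$$x\sim\nu\ln2,\qquad s\sim\frac{x}{\ln x},\qquad\sum_iq_i\sim\frac{x^2}{2\ln x}.$$

In particular, $q_1>\max(s,c)$ for large $\nu$.

Represent the variables by distinct bits among the lowest $\lfloor\log_2q_i\rfloor$ bits of the residues $z\bmod q_i$. By the Chinese remainder theorem, every assignment occurs in some round.

A residue program with $J=O(\nu)$ instructions reads the literals clause by clause. It keeps two bits, recording whether all previous clauses are satisfied and whether the current one is. Its last instruction is undefined if all clauses are satisfied, and otherwise resets the register. The program is perpetual iff $F$ is unsatisfiable.

Lemma B.2 yields, in polynomial time, a system with

$$n=(\lambda+o(1))\frac{x^2}{2\ln x},\qquad\text{so that}\qquad\sqrt{n\ln n}=(\sqrt\lambda+o(1))\,\nu\ln2 .$$

An algorithm with running time $2^{o(\sqrt{n\log n})}$ would decide $F$ in time $2^{o(\nu)}$. Together with sparsification this contradicts ETH, which proves part 2.

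If $|P|=2$, then $\lambda=1$ and $g(n)=2^{(1+o(1))\nu}$. Apply sparsification with $\delta=\varepsilon/2$. Running time $g(n)^{1-\varepsilon}n^{O(1)}$, with $0<\varepsilon<1$, would then decide $k$-SAT in time $2^{(1-\varepsilon/2+o(1))\nu}$ for every $k$. This contradicts SETH and proves part 3. ∎
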